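# HOW MANY OBSERVATIONS DOES SMOOTHING SAVE IN INTEGRATED SQUARED ERROR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sense of mean integrated squared error, smoothing the empirical distribution function saves a number of observations that grows like a power of the sample size. We ask how many it saves in the integrated squared error actually incurred. An estimator based on the first $n$ observations is compared with the empirical distribution function of the first $n+d$, where $1\le d=o(n)$. For a density with bounded continuous derivative and a bounded symmetric probability kernel with compact support, no smoothing parameter, even one chosen by an oracle, beats a single extra observation with probability tending to one. For arbitrary estimators, winning with probability tending to one uniformly over a Sobolev ball of densities of order $s>0$ on $[0,1]$ is possible if and only if $d=o(n^{(2s-1)/(2s+1)})$. When $s\ne1/2$ or $d\to\infty$, we find the asymptotic minimax probability of winning exactly. One adaptive estimator, which is itself a distribution function, attains it for all $s>1/2$.

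*Key words and phrases:* Distribution function estimator, integrated squared error, deficiency, Pitman closeness, second order minimax bound.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations with distribution function (d.f.) $F$ and density $f$. The empirical d.f. and the kernel-type estimator are

$$F_n(x)=\frac1n\sum_{i=1}^n I(x-X_i),\qquad \hat F_{n,h}(x)=\frac1n\sum_{i=1}^n K\Big(\frac{x-X_i}{h}\Big),$$

where $I$ is the indicator of $[0,\infty)$ and $K(x)=\int_{-\infty}^xk$. The integrated squared error of an estimator $G$ is

$$\mathrm{ISE}(G)=\int\{G(x)-F(x)\}^2dF(x),$$

and its expectation is the MISE. Whenever $\hat F_{n,h}$ is discussed, we assume

(A) $k$ is a bounded symmetric probability density with compact support;

(B) $F$ is twice continuously differentiable on the line and $f'$ is bounded.

We write $\kappa_2=\int t^2k(t)dt$ and $C=\int tk(t)K(t)dt>0$.

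The usual argument for smoothing is its deficiency (Hodges and Lehmann (1970)), the number of further observations that $F_n$ needs to reach the same risk. Reiss (1981) and Falk (1983) showed that this number tends to infinity. By the MISE expansion of Swanepoel (1988), it has order $n^{2/3}$ under (A) and (B) at the best $h$. Berg and Politis (2009) and Chacón *et al.* (2014) obtained larger gains from kernels of infinite order. Golubev and Levit (1996) determined the second order term of the minimax quadratic risk. For densities of Sobolev order $s$ it corresponds to a saving of order $n^{2s/(2s+1)}$ observations.

These results concern expectations. Shirahata and Chu (1992) found that at $h\asymp n^{-1/3}$ the difference $\mathrm{ISE}(\hat F_{n,h})-\mathrm{ISE}(F_n)$ is dominated by a centred normal term. They concluded that $F_n$ is adequate whenever the estimator is required to be a d.f. The ISE for data-driven $h$ was later studied by Tenreiro (2003).

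In this paper we determine how far the comparison of Shirahata and Chu can be turned in favour of smoothing, measured in observations. Let $G$ be based on $X=(X_1,\ldots,X_n)$. In the spirit of Pitman (1937), say that $G$ *wins* if

$$\mathrm{ISE}(G)<\mathrm{ISE}(F_{n+d}).$$

This is the event that smoothing the data at hand was better than adding $d$ observations to them. Throughout, $d=d_n$ is nonrandom and $1\le d=o(n)$.

Our first result is that, under (A) and (B), the saving of order $n^{2/3}$ does not guarantee even one observation. With positive limiting probability, $F_{n+1}$ is at least as good as $\hat F_{n,h}$ for all $h>0$ simultaneously.

Our main result covers all estimators. Put $\omega_j=\pi j$, $\varphi_j(x)=\sqrt2\cos\omega_jx$ and $f_j=\int_0^1f\varphi_j$. For $s,Q>0$, let $\mathcal F=\mathcal F(s,Q)$ be the class of d.f.'s satisfying

(C) $F$ has a density $f$ on $[0,1]$ with $|f|_s^2\equiv\sum_{j\ge1}\omega_j^{2s}f_j^2\le Q$.

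For $s=1$ this says $\int_0^1(f')^2\le Q$. Define

$$p_n(d)=\sup_G\inf_{F\in\mathcal F}P_F\{\mathrm{ISE}(G)<\mathrm{ISE}(F_{n+d})\},$$

$$h_n=\Big\{\frac{s+1}{\pi s(2s+1)Qn}\Big\}^{1/(2s+1)},\qquad \gamma_n=\frac{s+1}{\pi s}\,h_n .$$

We prove that, if $s\neq1/2$ or $d\to\infty$,

$$p_n(d)=H\big(\tfrac12\gamma_n\sqrt{n/d}\,\big)+o(1),$$

where $H$ is the d.f. of $\int_0^1BB'$ for independent Brownian bridges $B$ and $B'$. For $s=1/2$ we prove $\limsup p_n(d)<1$. Thus smoothing is reliably worth one observation, uniformly over $\mathcal F$, exactly when $s>1/2$. For $s=1$ the critical number of observations has order $n^{1/3}$, not $n^{2/3}$. The bound is attained by a d.f., so the obstacle met by Shirahata and Chu comes from probability kernels and not from the d.f. property.

To our knowledge this comparison has not been studied before. Minimax bounds for the MISE do not settle it, since an estimator may be poor on average and yet win with high probability. We borrow the weights and the Gaussian prior from Pinsker (1980) and Golubev and Levit (1996). The additional step is to show that, under this prior, any gain beyond $\gamma_n$ is bounded by a term whose posterior law is nearly centred normal. For this we use Stein's method, which Fischer *et al.* (2022) applied to posteriors in exponential families. For the role of posterior medians in Pitman comparisons, see Ghosh and Sen (1991).

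Section 2 states three lemmas and derives the theorems from them. Section 3 proves the lemmas.

## 2. ISE comparison with the empirical d.f. of a larger sample

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$. Put

$$\psi_j(x)=\sqrt2\sin\omega_jx,\qquad \|v\|_-^2=\sum_{j\ge1}\langle v,\psi_j\rangle^2/\omega_j^2 .$$

Then $\langle B,v\rangle\sim N(0,\|v\|_-^2)$. Hence $H(x)=E\Phi(x/\|B'\|_-)$, where $\Phi$ is the standard normal d.f. We set $\Phi(x/0)=1$ for $x>0$.

Let $\alpha_n$ and $\beta_d$ be the uniform empirical processes of $F(X_1),\ldots,F(X_n)$ and of $F(X_{n+1}),\ldots,F(X_{n+d})$. Put $e_n=\sqrt n(F_n-F)=\alpha_n\circ F$. Define

$$D(G)=n\{\mathrm{ISE}(F_n)-\mathrm{ISE}(G)\},\qquad N=n\{\mathrm{ISE}(F_{n+d})-\mathrm{ISE}(F_n)\},$$

so that $G$ wins if and only if $D(G)+N>0$. Since

$$n\,\mathrm{ISE}(F_{n+d})=(1+d/n)^{-2}\|\alpha_n+\sqrt{d/n}\,\beta_d\|^2,$$

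we have

$$N=2\sqrt{d/n}\,\{\langle\alpha_n,\beta_d\rangle+o_p(1)\},\tag{2.1}$$

and the joint law of the terms in (2.1) does not depend on $F$.

By passing to subsequences, we may assume in proofs that $d$ is constant or tends to infinity. Then $(\alpha_n,\beta_d)$ converges in law in $L^2\times L^2$ to $(B,\beta)$. Here $\beta$ is independent of $B$, and is $\beta_d$ in the first case and $B'$ in the second.

We begin with the kernel-type estimator, for which we need the expansion of Shirahata and Chu in a form that is uniform in $h$. Put

$$\mu=C\int f^2,\qquad Z_n=\int e_nf'\,dF,\qquad \Lambda(h)=\int(E\hat F_{n,h}-F)^2dF .$$

**LEMMA 2.1.** *Under* (A) *and* (B), *there are $c_1,c_2>0$ with $c_1\min(h^4,1)\le\Lambda(h)\le c_2h^4$ for all $h>0$. Moreover, with $t=h\sqrt n$,*

$$\sqrt n\,D(\hat F_{n,h})=2\mu t-\kappa_2Z_nt^2-n^{3/2}\Lambda(h)+(1+t^2)o_p(1),$$

*where the supremum of $|o_p(1)|$ over $0<h\le n^{-1/5}$ tends to zero in probability.*

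Let $Z=\langle B,f'\circ F^{-1}\rangle$ be the limit of $Z_n$. Let $\mathcal E_n$ be the event that $\mathrm{ISE}(F_{n+d})\le\mathrm{ISE}(\hat F_{n,h})$ for every $h>0$.

**THEOREM 2.1.** *Assume* (A) *and* (B).

(i) *For fixed $d\ge1$,*

$$P(\mathcal E_n)\to P\Big\{Z>0,\ 2\sqrt d\,\langle B,\beta_d\rangle<-\frac{\mu^2}{\kappa_2Z}\Big\}>0 .$$

(ii) *If $d\to\infty$ and $d=o(n)$, then $P(\mathcal E_n)\to1/4$ and $\sup_{h>0}P(\hat F_{n,h}\text{ wins})\to1/2$.*

PROOF. Uniformly in $h>n^{-1/5}$,

$$\{n\,\mathrm{ISE}(\hat F_{n,h})\}^{1/2}\ge\{n\Lambda(h)\}^{1/2}-\|e_n\|_\infty\to\infty$$

in probability, so these $h$ may be ignored. Fix $\varepsilon>0$.

On $\{Z_n<-\varepsilon\}$, the choice $h=\delta n^{-1/4}$ gives $D\ge\kappa_2\varepsilon\delta^2-c_2\delta^4+o_p(1)$. Since $N=o_p(1)$, for small $\delta$ this choice wins outside an event of vanishing probability.

On $\{Z_n>\varepsilon\}$,

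$$\sup_h\sqrt n\,D(\hat F_{n,h})=\mu^2/(\kappa_2Z_n)+o_p(1).$$

For the upper bound, drop $\Lambda$ and maximize the quadratic in $t$. For the lower bound, take $t=\mu/(\kappa_2Z_n)$.

Almost surely $\beta$ is not a multiple of the nonzero function $f'\circ F^{-1}$. Hence, given $\beta$, the pair $(Z,\langle B,\beta\rangle)$ is centred normal and nondegenerate. Using (2.1) and letting $\varepsilon\downarrow0$ gives (i), including the positivity. If $d\to\infty$, the limit is $P\{Z>0,\langle B,B'\rangle<0\}=1/4$.

Finally, let $d\to\infty$ and let $h\le n^{-1/5}$ be nonrandom. With $\nu=t^2/(t^2+\sqrt d)$, and since $t/(t^2+\sqrt d)\le d^{-1/4}$,

$$\frac{\sqrt n\,(D+N)}{t^2+\sqrt d}\le-\nu\kappa_2Z_n+2(1-\nu)\langle\alpha_n,\beta_d\rangle+o_p(1).$$

Every subsequential limit of the right side is symmetric and has no atom. So the probability of winning is at most $1/2+o(1)$. The choice $h=1/n$ attains this value. □

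*Remark* 1. The extra observation is essential. For fixed $t$, Lemma 2.1 gives $P\{D(\hat F_{n,t/\sqrt n})>0\}\to P\{Z<2\mu/(\kappa_2t)\}$. If $t\to0$ slowly enough, a probability kernel therefore beats $F_n$ with probability tending to one. By (i), no rule for choosing $h$ does so against $F_{n+1}$, even if it uses $F$ and $X_{n+1}$.

We now turn to arbitrary estimators. The next two lemmas give the construction and the lower bound.

**LEMMA 2.2.** *There are estimators $F_n^*$, which are d.f.'s and do not depend on $s$, $Q$ or $d$, such that for all $s>1/2$, $Q>0$ and $\varepsilon>0$,*

$$\inf_{F\in\mathcal F}P_F\{D(F_n^*)\ge(1-\varepsilon)\gamma_n\}\to1 .$$

**LEMMA 2.3.** *Let $s,Q,\varepsilon>0$. There are priors for $F$, random functions $r=r_n(F,X)\in L^2$, and numbers $b_j=b_{nj}\in[0,1]$ tending to zero for each fixed $j$, with the following properties under the joint law of $(F,X)$.*

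(i) *$P(F\in\mathcal F)\to1$, $\|f-1\|_\infty=o_p(1)$ and $\|e_n-r\|=o_p(1)$.*

(ii) *For any estimators $G_n$ there are $v_n=v_n(X)\in L^2$ such that*

$$P\{D(G_n)\le(1+\varepsilon)\gamma_n+2\langle v_n,r\rangle\}\to1 .$$

(iii) *Put $\sigma_n^2(v)=\sum_j(1-b_j)\langle v,\psi_j\rangle^2/\omega_j^2$. There is $\delta_n(X)$ with $E\delta_n\to0$ such that, for all $v\in L^2$ and $x>0$,*

$$\big|P\{\langle v,r\rangle\le x\mid X\}-\Phi(x/\sigma_n(v))\big|\le\delta_n(X).$$

**THEOREM 2.2.** *Let $s,Q>0$ and $1\le d=o(n)$, and put $x_n=\frac12\gamma_n\sqrt{n/d}$.*

(i) *If $s\ne1/2$ or $d\to\infty$, then $p_n(d)=H(x_n)+o(1)$. This value is attained by $F_n^*$ if $s>1/2$, and by $F_n$ if $s\le1/2$.*

(ii) *If $s=1/2$, then $\limsup p_n(d)<1$.*

*In particular, $p_n(d)\to1$ if and only if $d=o(n^{(2s-1)/(2s+1)})$.*

PROOF. We may assume $x_n\to x\in[0,\infty]$.

If $s>1/2$, then by Lemma 2.2 and (2.1), uniformly over $\mathcal F$, the estimator $F_n^*$ wins with probability at least

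$$P\{\langle\alpha_n,\beta_d\rangle+o_p(1)>-(1-\varepsilon)x_n\}-o(1).$$

This tends to $H((1-\varepsilon)x)$, because $x<\infty$ forces $d\to\infty$. In the other cases of (i) we have $x=0$, and $F_n$ wins with probability $P(N>0)\to1/2=H(0)$.

For the converse we may suppose $x<\infty$. Take any $G_n$ and the prior of Lemma 2.3. The infimum over $\mathcal F$ of the probability of winning is at most its prior average plus $o(1)$.

Under the joint law, $\beta_d$ is independent of $(F,X)$, and

$$E(\|\beta_d\circ F-\beta_d\|^2\mid F)\le\sup_{0\le u\le1}|F(u)-u|\le\|f-1\|_\infty .$$

Hence, by Lemma 2.3(i),

$$\langle\alpha_n,\beta_d\rangle=\int e_n(\beta_d\circ F)f=\langle\beta_d,r\rangle+o_p(1).$$

By (2.1) and Lemma 2.3(ii), outside an event of vanishing probability a win implies

$$-\langle\beta_d+\sqrt{n/d}\,v_n,\ r\rangle\le(1+\varepsilon)x_n+\varepsilon .$$

Condition on $(X,\beta_d)$ and apply Lemma 2.3(iii). Put $\|v\|_{(l)}^2=\sum_{j\le l}\langle v,\psi_j\rangle^2/\omega_j^2$. For fixed $l$ we have $\sigma_n(v)\ge\{1-o(1)\}\|v\|_{(l)}$ uniformly in $v$. Since $v_n$ is independent of $\beta_d$ and $\varepsilon$ is arbitrary, for every $z>x$ and every $l$,

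$$\limsup p_n(d)\le\limsup\ \sup_{v\in L^2}E\Phi\big(z/\|\beta_d+v\|_{(l)}\big).\tag{2.2}$$

Suppose $d\to\infty$. The function $y\mapsto\Phi(z/|y|)$ on $\mathbb R^l$ is bounded and Lipschitz, so $\beta_d$ may be replaced by $B'$ in (2.2), uniformly in $v$. Translating a centred ball cannot increase its probability under a centred normal law (Anderson (1955)). The supremum is therefore attained at $v=0$. Letting $l\to\infty$ and $z\downarrow x$ gives the bound $H(x)$.

Suppose $d$ is fixed, so that $s\le1/2$. Take $l=1$. Let $m(\delta)$ be the supremum of the probabilities that $\langle\beta_d,\psi_1\rangle$ falls in an interval of length $2\delta$. This variable has no atoms, so $m(\delta)\to0$ as $\delta\to0$. The right side of (2.2) is at most

$$m(\delta)+\{1-m(\delta)\}\Phi(\pi z/\delta),$$

which is less than one for small $\delta$. Together with the preceding case, this proves (ii). If $s<1/2$, then $x=0$, and letting $z\downarrow0$ and then $\delta\downarrow0$ gives $1/2$. □

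*Remark* 2. The constant in $\gamma_n$ is also a sharp threshold for the comparison with $F_n$ itself. For $s>1/2$,

$$\sup_G\inf_{F\in\mathcal F}P_F\{D(G)>y\gamma_n\}\to\begin{cases}1,&y<1,\\ 1/2,&y>1.\end{cases}$$

The first line is Lemma 2.2. In the second, the upper bound follows from Lemma 2.3 with $\varepsilon<y-1$. It is attained by $G=F_n-\sqrt{\gamma_n/n}$, for which $D(G)=2\sqrt{\gamma_n}\int_0^1\alpha_n-\gamma_n$.

*Remark* 3. The mean of $N$ is about $-d/(6n)$, while its fluctuation has order $\sqrt{d/n}$. This is why a gain $\gamma_n$ is worth about $6n\gamma_n$ observations on average, but only of order $n\gamma_n^2$ observations with high probability.

*Remark* 4. If $F$ satisfies (B) and is supported in $[0,1]$, then $F\in\mathcal F(1,Q)$ for some $Q$, and both theorems apply. The d.f. $F_n^*$ wins with probability tending to one for every $d=o(n^{1/3})$, whereas a kernel satisfying (A) cannot do so for $d=1$. For $s=1/2$ and fixed $d$, we have not determined the limit of $p_n(d)$.

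## 3. Proofs of Lemmas

In this section $c$ denotes positive constants, and $Y,Y'$ are independent with d.f. $F$. Put $\eta_y=I(\cdot-y)-F$, so that $e_n=n^{-1/2}\sum_i\eta_{X_i}$. If $E\Psi(Y,z)=E\Psi(y,Y)=0$ for all $y,z$, then $W=n^{-1}\sum_{i,i'\le n}\Psi(X_i,X_{i'})$ satisfies

$$EW=E\Psi(Y,Y),\qquad \mathrm{Var}\,W\le n^{-1}E\Psi^2(Y,Y)+2E\Psi^2(Y,Y').\tag{3.1}$$

PROOF OF LEMMA 2.1. By (B), $f$ is bounded. Put $k_h=h^{-1}k(\cdot/h)$ and $A_h=k_h*F-F$, and let $k$ vanish outside $[-c_0,c_0]$.

(i) As $h\to0$, $A_h/h^2\to\kappa_2f'/2$ pointwise, and $|A_h|\le ch^2$ for all $h$. Also $\int(f')^2dF>0$. The function $\Lambda$ is continuous and tends to $1/12$ as $h\to\infty$.

If $\Lambda(h)=0$, then $k_h*f=f$ on the open set $\{f>0\}$. Both are densities, so they agree everywhere. The characteristic function of $k$ would then equal one near the origin, which is impossible. This proves the bounds on $\Lambda$.

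(ii) We have

$$D(\hat F_{n,h})=\int\{e_n^2-(k_h*e_n)^2\}dF-2\sqrt n\int(k_h*e_n)A_h\,dF-n\Lambda(h).$$

By asymptotic equicontinuity of $\alpha_n$, $\sup_{h\le n^{-1/5}}\|k_h*e_n-e_n\|_\infty=o_p(1)$. So $\sqrt n$ times the second term is $-t^2\{\kappa_2Z_n+o_p(1)\}$, uniformly in $h$. The first term equals

$$\int k_h(u)W_1(u)du+\frac12\iint k_h(u)k_h(v)W_2(u,v)\,du\,dv,$$

where

$$W_1(u)=\int e_n^2(x)\{f(x)-\tfrac12f(x+u)-\tfrac12f(x-u)\}dx,$$

$$W_2(u,v)=\int\{e_n(x-u)-e_n(x-v)\}^2dF(x).$$

(iii) The variable $W_1(u)$ has the form in (3.1) with

$$\Psi(y,z)=\int\eta_y\eta_z\,d\{F-\tfrac12F(\cdot+u)-\tfrac12F(\cdot-u)\}.$$

The function in braces is bounded by $cu^2$, and $\eta_y\eta_z$ has total variation at most 4. Integration by parts gives $|\Psi|\le cu^2$, so $E|W_1(u)|\le cu^2$. Hence, for all $h\le n^{-1/5}$ simultaneously,

$$\sqrt n\,\Big|\int k_hW_1\Big|\le ct\int_{|u|\le c_0n^{-1/5}}u^{-2}|W_1(u)|du=t\,o_p(1).$$

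(iv) Let $\delta=|u-v|$, and let $p_x\le c\delta$ be the probability of the interval between $x-u$ and $x-v$. Then $EW_2=\int p_x(1-p_x)dF(x)$. The kernel $\Psi$ of $W_2$ satisfies

$$|\Psi(y,z)|\le c\delta\,1\{|y-z|\le\delta\}+c\delta^2 .$$

By (3.1), $\mathrm{Var}\,W_2\le c(\delta^2/n+\delta^3)$ for $\delta\le1$. Thus

$$\epsilon_n(u,v)=\Big|\sqrt n\,W_2(u/\sqrt n,v/\sqrt n)-|u-v|\int f^2\Big|$$

satisfies $E\epsilon_n(u,v)\to0$ and $E\epsilon_n(u,v)\le cm$, where $m=\max(|u|,|v|)$. By dominated convergence,

$$\iint\frac{\epsilon_n(u,v)}{m^2(1+m^2)}du\,dv=o_p(1).$$

For every $t>0$ we have $k_t(u)k_t(v)\le c(1+t^2)/\{m^2(1+m^2)\}$ and $\frac12\iint k_t(u)k_t(v)|u-v|\,du\,dv=2Ct$. Therefore $\sqrt n$ times the $W_2$ term is $2\mu t+(1+t^2)o_p(1)$, uniformly in $t$. □

The remaining proofs share some preliminaries. Let $f$ be a density on $[0,1]$ with $f\le M$, and put $y_j=n^{-1}\sum_{i\le n}\varphi_j(X_i)$. Integration by parts gives $\langle\eta_y,\psi_j\rangle=\{\varphi_j(y)-f_j\}/\omega_j$. Hence

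$$\langle e_n,\psi_j\rangle=\sqrt n(y_j-f_j)/\omega_j,\qquad E\langle v,e_n\rangle^2=E\langle v,\eta_Y\rangle^2\le M\|v\|_-^2 .\tag{3.2}$$

Call $b$ a *profile* if $0\le b(u)\le\min(1,u)$ for $u\ge0$. Given $h>0$, put $b_j=b(h\omega_j)$ and define the operator $T$ by $T\psi_j=b_j\psi_j$. Then

$$b_j/\omega_j\le h,\qquad \sum b_j^2/\omega_j^2\le h,\qquad \sum b_j^4/\omega_j^4\le h^3,\qquad \|T\eta_y\|^2\le8h .$$

We have $E\varphi_j^2(Y)=1+f_{2j}/\sqrt2$ and $\sum f_j^2\le M$. The Cauchy–Schwarz inequality, (3.1) and (3.2) now give, with $c$ depending only on $M$,

$$\begin{gathered}E\|Te_n\|^2\le\sum b_j^2/\omega_j^2+ch^{3/2},\qquad \mathrm{Var}\|Te_n\|^2\le c(h^3+h^2/n),\\ E\langle Te_n,v\rangle^2\le ch^2\|v\|^2 .\end{gathered}\tag{3.3}$$

For Pinsker's profile $b^*(u)=\min(1,u^{s+1})$ and $h\sim h_n$, approximation of sums by integrals gives

$$\sum\frac{b_j^*}{\omega_j^2}\sim\gamma_n,\qquad \sum\frac{b_j^{*2}}{\omega_j^2}+nQh^{2s+2}\sim\gamma_n,\qquad \frac1n\sum\omega_j^{2s}\Big(\frac1{b_j^*}-1\Big)\to Q .\tag{3.4}$$

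Finally, with $\|v\|_s=\|v\|+|v|_s$ and $s>0$,

$$\|uv\|_s\le c(\|u\|_\infty\|v\|_s+\|v\|_\infty\|u\|_s).\tag{3.5}$$

This is the product inequality for Sobolev spaces (Bahouri *et al.* (2011), Corollary 2.54), applied after localization to the even 2-periodic extensions.

PROOF OF LEMMA 2.2. Let $s>1/2$. All estimates below are uniform over $\mathcal F$. Since $\sum_{j>l}|f_j|\le cl^{1/2-s}$, the densities in $\mathcal F$ are uniformly bounded and equicontinuous.

Call a profile *smooth* if it is $C^\infty$, vanishes near 0 and equals 1 on $[2,\infty)$. Then $1-b(|\cdot|)$ is the Fourier transform of an even Schwartz function $\kappa$, a flat-top kernel as in Berg and Politis (2009). The function $v-Tv$ is the convolution of $h^{-1}\kappa(\cdot/h)$ with the odd 2-periodic extension of $v$. In particular $\|Tv\|_\infty\le c\|v\|_\infty$. Put

$$\tilde F(x)=x+\sum(1-b_j)y_j\psi_j(x)/\omega_j,\qquad R=\sqrt n(F_n-\tilde F),\qquad V=\frac h\pi\int_0^\infty\frac{b(u)}{u^2}du .$$

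Then $R=Te_n+\rho$, where $\rho=\sqrt n\sum b_jf_j\psi_j/\omega_j$ is nonrandom. As $b$ vanishes near 0,

$$\|\rho\|^2\le cnh^{2s+2},\qquad \|\rho\|_\infty^2\le cnh^{2s+1},\qquad E\|\tilde F'-f\|_\infty\le c\{(h\sqrt n)^{-1}+h^{s-1/2}\}.\tag{3.6}$$

(i) *The cross term.* Fix a smooth profile and a $C^\infty$ even 2-periodic function $a$. Put $q=af$ and $s_1=\min(s,1)$. We show that, as $h\to0$,

$$E\langle qR,e_n\rangle=V\int af^2+o(h),\qquad \mathrm{Var}\langle qR,e_n\rangle\le c\{h^{2s_1}(h+\|\rho\|^2)+h/n\}.\tag{3.7}$$

Let $\lambda_0(z)=I(z)-\int_{-\infty}^z\kappa$. This function is odd, bounded and rapidly decreasing, and $\int\lambda_0(z)\sin(uz)dz=b(u)/u$. Hence $h\int_0^\infty\lambda_0=V$, and

$$\lambda(z)\equiv\sum_{i\in\mathbb Z}\lambda_0\Big(\frac{z+2i}h\Big)=\sum_j\frac{b_j\sin\omega_jz}{\omega_j}.$$

It follows that $T\eta_y(x)=\lambda(x-y)+\lambda(x+y)-\rho(x)/\sqrt n$. Since $ET\eta_Y=0$,

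$$E\langle qR,e_n\rangle=E\langle qT\eta_Y,I(\cdot-Y)\rangle=\iint_{0\le y\le x\le1}f(y)q(x)\{\lambda(x-y)+\lambda(x+y)\}\,dy\,dx+O(h^{s+1}).$$

By equicontinuity, the term with $\lambda(x-y)$ is $V\int qf+o(h)$. The term with $\lambda(x+y)$ is bounded by $c\int_0^2\min(z,2-z)|\lambda(z)|dz=O(h^2)$. This gives the mean.

For the variance, let $b$ vanish on $[0,2c_0]$, and let $v$ have only sine frequencies $\omega_j\ge2c_0/h$. By (3.5), $\|q\|_s\le c$. Write $q=q_1+q_2$, where $q_1$ consists of the cosine terms of frequency at most $c_0/h$. Then $\|q_1\|_\infty\le c$ and $\|q_2\|\le ch^s$.

The product $q_1v$ has only sine frequencies at least $c_0/h$, so $\|q_1v\|_-\le ch\|v\|$. Also $\|q_2v\|_-\le c\int|q_2v|\le ch^s\|v\|$. Thus

$$\|qv\|_-\le ch^{s_1}\|v\|.$$

By (3.2), $\mathrm{Var}\langle q\rho,e_n\rangle\le ch^{2s_1}\|\rho\|^2$. Using (3.2) twice,

$$E\langle qT\eta_Y,\eta_{Y'}\rangle^2\le c\sum_j\frac{b_j^2}{\omega_j^2}\|q\psi_j\|_-^2\le ch^{1+2s_1}.$$

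Since $\langle qT\eta_y,\eta_y\rangle^2\le ch$, (3.1) completes the proof of (3.7).

(ii) *The estimator.* Fix a countable list of smooth profiles. For all rational $s'>0$ and $\varepsilon'>0$, let it contain one with $b(u)\le\min(1,u^{s'+1})$ and $\int_0^\infty b(u)u^{-2}du\ge1+1/s'-\varepsilon'$. List also the cosine polynomials with rational coefficients. Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$.

Put $h_0=n^{-1/2}\log n$ and $\nu_n=n^{-1}\log n$. Let $\tilde F_0$ and $R_0$ correspond to the first profile and to $h_0$, and let $\tilde f_0=\tilde F_0'$.

A *candidate of level* $J$ is specified by one of the first $J$ profiles, two polynomials $a,p$ among the first $J$, and a number $h=2^{-i/J}\in[h_0\log n,1/\log n]$ with $i$ an integer. With $\chi=\zeta\circ p$, the candidate is

$$G(x)=(1-\nu_n)\{(1-\chi)F_n+\chi G_1\}(x)+\nu_nx,\qquad G_1=a\tilde F+(1-a)\tilde F_0 .$$

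Its *score*, which is computed from the data, is

$$\Gamma=2V\int\chi a\tilde f_0^2-\int(\chi aR)^2\tilde f_0-(h+\|R\|^2)/J .$$

We claim that for fixed $J$,

$$P\{D(G)\ge\Gamma\text{ for all candidates of level }J\}\to1 .\tag{3.8}$$

The sum of $h^{2s_1-1}+(nh)^{-1}$ over the geometric grid tends to zero. By (3.3) and Chebyshev's inequality, with probability tending to one all candidates satisfy $\|Te_n\|^2\le2h$, and hence $\|\rho\|^2\le2\|R\|^2+4h$. In the same way (3.7) gives, simultaneously for all candidates,

$$\langle\chi afR,e_n\rangle=V\int\chi af^2+(h+\|R\|^2)o_p(1).$$

Since $nh_0^{2s+1}\to0$, (3.3), (3.6) and (3.7) show that $\|R_0\|^2$ and $\langle\chi(1-a)fR_0,e_n\rangle$ are $O_p(h_0)$. By (3.6), $\|\tilde f_0-f\|_\infty=o_p(1)$. Now $D(G)=2\langle fg,e_n\rangle-\int g^2f$, where

$$g=\sqrt n(F_n-G)=(1-\nu_n)\chi\{aR+(1-a)R_0\}+h_0(F_n-x).$$

As $h_0\le h/\log n$, we obtain $D(G)=\Gamma+(h+\|R\|^2)\{1/J+o_p(1)\}$ simultaneously for all candidates. This proves (3.8).

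Choose $J_n\to\infty$ so slowly that, for large $n$ and $J=J_n$, the probability in (3.8) is at least $1-1/J$ throughout $\mathcal F(1/2+1/J,J)$. These classes eventually contain any given $\mathcal F(s,Q)$ with $s>1/2$. Let $F_n^*$ maximize $\Gamma$ among those candidates of level $J_n$ that are d.f.'s on $[0,1]$. If there are none, let $F_n^*=F_n$.

(iii) *A good candidate.* It remains to find a candidate which, with probability tending to one, is a d.f. and has score nearly $\gamma_n$.

Fix $\varepsilon\in(0,1)$. Take a grid point $h\sim h_n$, and a listed profile $b\le b^*$ with $\int b(u)u^{-2}du\ge(1-\varepsilon)(1+1/s)$. Take $a$ and $p$ with

$$a>0,\qquad |a^2(f+\varepsilon)-1|\le\varepsilon,\qquad |p-f/\varepsilon|\le1/2 .$$

By the Arzelà–Ascoli theorem, finitely many pairs $(a,p)$ suffice for the whole of $\mathcal F$. Note that $\chi=0$ where $f\le\varepsilon/2$, and $\chi=1$ where $f\ge3\varepsilon$.

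By (3.6), $\|G_1'-f\|_\infty=o_p(1)$ and $\|G_1-F_n\|_\infty=O_p(n^{-1/2})$. A nonnegative periodic $C^2$ function satisfies $(\chi')^2\le2\|\chi''\|_\infty\chi$. Hence, with probability tending to one, everywhere on $[0,1]$,

$$\chi G_1'+\chi'(G_1-F_n)\ge\frac\varepsilon4\chi-c\sqrt\chi\,\|G_1-F_n\|_\infty\ge-\frac{c^2}\varepsilon\|G_1-F_n\|_\infty^2\ge-\nu_n .$$

Since $(1-\chi)dF_n\ge0$, the candidate $G$ is then nondecreasing. Also $G(0)=0$ almost surely and $G(1)=1$, so $G$ is a d.f.

Since $b\le b^*$, we have $\|\rho\|^2\le nQh^{2s+2}$. Thus (3.3) and (3.4) give $\|R\|^2\le\gamma_n\{1+o_p(1)\}$. Moreover $(\chi a)^2f\le1+\varepsilon$ and $V\ge\{1-\varepsilon-o(1)\}\gamma_n$. Therefore

$$\frac\Gamma{\gamma_n}\ge2(1-\varepsilon)^{3/2}\int_{\{f\ge3\varepsilon\}}\frac{f^2}{\sqrt{f+\varepsilon}}-(1+\varepsilon)-o_p(1).$$

As $\varepsilon\to0$, the integral tends to $\int f^{3/2}$ uniformly over $\mathcal F$. By Jensen's inequality $\int f^{3/2}\ge1$, and the lemma follows. □

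PROOF OF LEMMA 2.3. Choose $Q'<Q$ and $\delta\in(0,1)$ such that $\gamma_n'/(1-\delta)\le(1+\varepsilon/2)\gamma_n$, where $\gamma_n'$ is defined with $Q'$ in place of $Q$. Let $h$ be the corresponding value of $h_n$, and put $b_j=b^*(h\omega_j)$. Let $L$ be the number of $j$ with $b_j<1$.

For $j\le L$, let $\theta_j\sim N(0,\tau_j^2)$ be independent, with $\tau_j^2=1/b_j-1$. The prior is the law of

$$f=\frac{\exp w}{\int_0^1\exp w},\qquad w=n^{-1/2}\sum_{j\le L}\theta_j\varphi_j .$$

(i) Each $w(x)$ is centred normal with variance at most $ch^s$. By Bernstein's inequality for trigonometric polynomials, $\|w\|_\infty$ is at most twice the maximum of $|w|$ over $O(L)$ equally spaced points. Hence

$$P(\|w\|_\infty>z)\le cL\exp\{-z^2/(ch^s)\}.$$

It follows that $\Delta\equiv\|f-1\|_\infty\le\exp(2\|w\|_\infty)-1$ satisfies $E\Delta^2\to0$.

The variable $|w|_s^2$ is a weighted sum of independent $\chi_1^2$ variables. By (3.4) the weights sum to $Q'+o(1)$, and the largest is $O(h^s+h)$. So $|w|_s^2\to Q'$ in probability.

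By (3.5) and induction, $\|w^i\|_s\le(c\|w\|_\infty)^{i-1}\|w\|_s$. Summing the exponential series gives $\|\exp w-1-w\|_s=o_p(1)$. Therefore $|f|_s^2\to Q'$ in probability, and $P(F\in\mathcal F)\to1$.

Up to a constant, the log posterior density of $\theta$ is

$$\ell(\theta)=\sqrt n\sum\theta_jy_j-n\log\int\exp w-\sum\theta_j^2/(2\tau_j^2).$$

Its derivatives are

$$S_j\equiv\partial_j\ell=\sqrt n(y_j-f_j)-\theta_j/\tau_j^2,\qquad -\partial_i\partial_j\ell=\mathrm{Cov}_f(\varphi_i,\varphi_j)+1\{i=j\}/\tau_j^2 .\tag{3.9}$$

The posterior has Gaussian tails and $\ell$ has bounded Hessian, which justifies the integrations by parts below. Define

$$r=\sum_{j\le L}(1-b_j)S_j\psi_j/\omega_j .$$

By (3.2) and the identity $(1-b_j)/\tau_j^2=b_j$,

$$e_n-r=Te_n+\rho,\qquad \rho=\sum_{j\le L}b_j\theta_j\psi_j/\omega_j .$$

Here $E\|\rho\|^2=\sum b_j(1-b_j)/\omega_j^2$. Also $\mathrm{Var}\|\rho\|^2\le2\sum b_j^2/\omega_j^4=o(h^2)$, because $b_j/\omega_j^2\le h^2+h^{s+1}$. Apply (3.3) conditionally on $\theta$, on the event $\{\Delta\le1\}$, and then use (3.4). This yields

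$$\|e_n-r\|^2\le\sum b_j/\omega_j^2+o_p(h)=\gamma_n'\{1+o_p(1)\},\tag{3.10}$$

and (i) is proved.

(ii) Truncating the values of $G_n$ to $[0,1]$ cannot decrease $D(G_n)$. So we may assume that $g=\sqrt n(F_n-G_n)$ is bounded. Put $\bar f=E(f\mid X)$ and $v_n=g\bar f$. Then

$$\begin{aligned}D(G_n)=2\langle v_n,r\rangle&+\Big[2\langle gf,e_n-r\rangle-(1-\delta)\int g^2f\Big]\\&+\Big[2\langle g(f-\bar f),r\rangle-\delta\int g^2f\Big].\end{aligned}$$

By completing the square and using (3.10), the first bracket is at most

$$(1+\Delta)\|e_n-r\|^2/(1-\delta)\le\{1+\varepsilon/2+o_p(1)\}\gamma_n .$$

For the second bracket we use Theorem 4.1 of Brascamp and Lieb (1976). It states that, under a density proportional to $\exp\ell$ with $\nabla^2\ell$ negative definite, a $C^1$ function $\xi$ of finite variance satisfies

$$\mathrm{Var}\,\xi\le E\{\nabla\xi^{\top}(-\nabla^2\ell)^{-1}\nabla\xi\}.$$

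Take $\xi=\int vf$ with $v$ bounded, so that $\partial_j\xi=n^{-1/2}\mathrm{Cov}_f(v,\varphi_j)$. By (3.9), the quadratic form is at most $n^{-1}$ times the variance under $f$ of the linear regression of $v$ on $\varphi_1,\ldots,\varphi_L$. Hence

$$\mathrm{Var}\Big(\int vf\Bigm|X\Big)\le n^{-1}\int v^2\bar f .$$

Integration by parts gives $E(S_j^2\mid X)=E(-\partial_j^2\ell\mid X)\le2/(1-b_j)$. Thus $E(\langle r,\psi_j\rangle^2\mid X)\le2/\omega_j^2$. Expanding $r$, taking $v=g\psi_j$ and using the Cauchy–Schwarz inequality, we get

$$E\{|\langle g(f-\bar f),r\rangle|\mid X\}\le2\|g\|\,(\|\bar f\|_\infty/n)^{1/2}\sum_{j\le L}\omega_j^{-1}.$$

Since $E\|\bar f\|_\infty\le1+E\Delta$, this shows that $\langle g(f-\bar f),r\rangle=\|g\|\,O_p(n^{-1/2}\log n)$. Also $\int g^2f\ge(1-\Delta)\|g\|^2$. Maximizing over $\|g\|$ bounds the second bracket above by $O_p(n^{-1}\log^2n)=o_p(\gamma_n)$. This proves (ii).

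(iii) Write $\sigma=\sigma_n(v)$. If $\sigma=0$, then $\langle v,r\rangle=0$ and there is nothing to prove. Otherwise put

$$u_j=\frac{(1-b_j)\langle v,\psi_j\rangle}{\sigma\omega_j},\qquad W=\frac{\langle v,r\rangle}\sigma=\sum_{j\le L}u_jS_j .$$

Then $\sum u_j^2(1+\tau_j^{-2})=1$. By (3.9), the derivative of $W$ in the direction $(u_j)$ is $-U$, where

$$U=\mathrm{Var}_f\Big(\sum u_j\varphi_j\Big)+\sum u_j^2/\tau_j^2>0 .$$

The $\varphi_j$ are orthonormal and integrate to zero, so $|U-1|\le\Delta+\Delta^2$.

For real $z$, Stein's equation

$$\xi'(y)-y\xi(y)=1\{y\le z\}-\Phi(z)$$

has a bounded absolutely continuous solution with $|\xi'|\le1$ (Chen *et al.* (2011), Lemma 2.3). Integration by parts in the direction $(u_j)$ gives $E\{W\xi(W)\mid X\}=E\{U\xi'(W)\mid X\}$. Consequently

$$|P(W\le z\mid X)-\Phi(z)|=|E\{(1-U)\xi'(W)\mid X\}|\le E(\Delta+\Delta^2\mid X)\equiv\delta_n(X).$$

This bound does not depend on $v$ or $z$, and $E\delta_n\to0$. □
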